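\documentclass[a4paper,11pt]{scrartcl}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand*\di{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title{Sharpness of the Order One Half for Linear Finite Elements in Optimal Control of Elastoplasticity and Bingham Pipe Flow}
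\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control problems in two space dimensions governed by the variational inequalities of the second kind that describe static elastoplasticity with hardening and Bingham flow in a pipe. We use linear finite elements and variational discretization. On convex polygons, quadratic growth gives the order $1/2$ for the control. For plane elastoplasticity this requires an $H^2$-regularity assumption. For Bingham flow it requires a desired control in $H^1$ and holds up to a logarithm. Our main result is that the exponent $1/2$ cannot be improved. For elastoplasticity we construct a problem with smooth data, state, control and adjoint state whose error is exactly of order $h^{1/2}$ on a family of meshes of congruent right triangles. For Bingham flow on uniformly refined meshes, every order in $(1/2,3/4]$ is attained with Lipschitz data, the order $3/4$ with smooth data, and elements of degree $k$ cannot guarantee more than the order $k/(k+1)$. The lower bounds concern the global solutions of the discrete problems.
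\end{abstract}

\textbf{Keywords:} optimal control, variational inequalities of the second kind, elastoplasticity, Bingham flow, finite elements, lower error bounds\\

\textbf{Mathematics Subject Classification (2020):} 49M25, 65K15, 65N15, 65N30, 74C05

\section{Introduction}

We investigate the finite element approximation of the optimal control problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)} J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2,\\
&\text{s.t.}\quad y \text{ minimizes } \EE_u(v):=\int_\Omega W(\nabla v)-u\cdot v\di x \text{ over } H_0^1(\Omega).
\end{aligned}\quad\right\}
\end{equation}
The density $W$ is that of static elastoplasticity with linear kinematic hardening or that of Bingham flow in a pipe. In both cases the constraint is a variational inequality of the second kind. The models are specified in Section~\ref{sec:prelim}.

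Optimality conditions for such problems have been studied in detail, see \cite{DelosReyes,DHM,HMW,BetzMeyer}. Discretization errors are understood mainly for two simpler constraints. Meyer and Thoma \cite{MeyerThoma} treat the obstacle problem, and Meyer and Weymuth \cite{MeyerWeymuth} treat the inequality of the second kind with the term $\|y\|_{L^1(\Omega)}$. Both papers use a quadratic growth condition to bound the control error by the square root of the $L^2$-error of the state equation. Pointwise estimates such as those of \cite{Nochetto} then give almost the order one in two dimensions.

It is natural to suspect that the square root is an artifact of the proof. The experiment in \cite[Section~7]{MeyerWeymuth} shows the order $3/2$, which matches the regularity of the adjoint state, and the order one is expected there only for an adjoint state of minimal regularity. The question is more pressing for \eqref{P}, where the nonsmoothness acts on the gradient. The pointwise technique does not apply, and the square root of the energy error is only $h^{1/2}$. On the other hand, the adjoint state always belongs to $H^1_0(\Omega)$ and can thus be approximated in $L^2(\Omega)$ with order one.

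We show that the loss is real and that the regularity of the adjoint state does not determine the order. Our results concern two-dimensional problems without control constraints.
\begin{itemize}
\item[i)] On convex polygons and under quadratic growth, the control error is $O(h^{1/2})$ for elastoplastic antiplane shear. The same holds for plane elastoplasticity if the state equation is $H^2$-regular. For Bingham flow and $u_d\in H^1(\Omega)$ it is $O(h^{1/2}|\log h|^{1/4})$ (Theorem~\ref{thm:upper}).
\item[ii)] For both elastoplastic models there is a problem with quadratic growth whose data, state, control and adjoint state are $C^\infty$, but whose control error is bounded above and below by multiples of $h^{1/2}$ (Theorem~\ref{thm:plastic}). The meshes are uniform square grids whose diagonals change direction in stripes. Moreover, the Aubin--Nitsche trick gains nothing for the state equation, even for a smooth solution on the standard uniform mesh (Corollary~\ref{cor:nitsche}).
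\item[iii)] For Bingham flow and every $\vartheta\in(0,1]$ there is a problem with Lipschitz data and quadratic growth for which elements of degree $k$ on uniformly refined meshes have exactly the order $\frac{k}{k+1}(1+\frac\vartheta2)$ (Theorem~\ref{thm:bingham}). Hence $1/2$ is the best exponent for linear elements, and no fixed degree guarantees the order one. For $\vartheta=1$ the data are $C^\infty$ and the adjoint state has kinks, like that in \cite{MeyerWeymuth}. Linear elements then have the order $3/4$ instead of $3/2$.
\end{itemize}
The lower bounds in ii) and iii) are our main contribution. They hold for all global solutions of the discrete problems and all sufficiently small $h$. In both examples the optimal control keeps the material at the yield limit on an open set. Discretization displaces this limit, and the discrete control adapts to the displaced limit. For linear elements it does so by oscillations of amplitude $h^{1/2}$ on the length scale $h^{1/2}$.

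The proof of i) is the argument of \cite{MeyerThoma,MeyerWeymuth} combined with energy estimates. For elastoplasticity these are classical \cite{HanReddy}. For Bingham flow, Glowinski \cite{Glowinski} obtains $O(h^{1/2})$ in general and $O(h|\log h|^{1/2})$ for a disc with constant load; see \cite{CRS,GL} for nonconforming and mixed methods. We prove the auxiliary version that we need in the appendix. To verify quadratic growth in the examples we use sign conditions in the spirit of \cite{KW,BetzMeyer} and \cite[Theorem~5.3]{MeyerWeymuth}. Upper bounds of square root type are also known for control problems with gradient constraints \cite{DGH,OW}, and counterexamples to $L^p$-estimates for the obstacle problem are given in \cite{ChristofMeyer}. We know of no published lower bound for the control error in \eqref{P}.

Section~\ref{sec:prelim} introduces the models and collects standard facts. The discrete problem is described in Section~\ref{sec:disc}, and the upper bounds are derived in Section~\ref{sec:error}. Sections~\ref{sec:plastic} and~\ref{sec:bingham} contain the lower bounds. Appendix~\ref{sec:app} provides the estimates for the state.

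\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Problem Statement}

Let $\Omega\subset\R^2$ be a bounded convex polygon. States and controls take values in $\R^m$ with $m\in\{1,2\}$, which we suppress in the notation for function spaces. We assume $y_d,u_d\in L^2(\Omega)$ and $\nu>0$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $V:=H^1_0(\Omega)$ carries the norm $\|\nabla\cdot\|$. Gradients are $m\times 2$ matrices with the Frobenius product $\xi:\xi'$. We write $r,\theta$ for polar coordinates and $e_r,e_\theta$ for the associated unit vectors. Generic constants $c,C>0$ do not depend on the mesh size, and $A\simeq B$ means $cB\le A\le CB$.

\emph{Bingham flow} (B). Here $m=1$ and $W(\xi)=\frac12|\xi|^2+|\xi|$. The velocity $y\in V$ solves
\begin{equation}\label{VIB}
(\nabla y,\nabla(v-y))+\|\nabla v\|_{L^1(\Omega)}-\|\nabla y\|_{L^1(\Omega)}\ge (u,v-y)\quad\forall v\in V.
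\end{equation}

\emph{Elastoplasticity} (E1), (E2). For antiplane shear (E1) let $m=1$, and let $\CC$ and $\DD$ be the identity. For the plane model (E2) let $m=2$, $K>0$ and
\[
\DD\xi:=\tfrac12(\xi+\xi^\top)-\tfrac12(\tr\xi)I,\qquad \CC\xi:=\DD\xi+K(\tr\xi)I .
\]
In both cases $\DD$ is an orthogonal projection. Given a hardening modulus $H>0$, the displacement and the plastic strain $(y,\pi)\in V\times L^2(\Omega;\ran\DD)$ satisfy
\[
\big(\CC(\nabla y-\pi),\nabla(v-y)-(\pi'-\pi)\big)+H(\pi,\pi'-\pi)+\|\pi'\|_{L^1(\Omega)}-\|\pi\|_{L^1(\Omega)}\ge(u,v-y)
\]
for all $(v,\pi')$ in the same space, cf.\ \cite{HanReddy,DHM}. Pointwise minimization gives $\pi=\kappa\Pi(\nabla y)$, where
\[
\kappa:=\frac1{1+H}\in(0,1),\qquad \Pi(\xi):=(|\DD\xi|-1)_+\frac{\DD\xi}{|\DD\xi|}.
\]
Thus $y$ minimizes $\EE_u$ with $W(\xi)=\frac12\CC\xi:\xi-\frac\kappa2(|\DD\xi|-1)_+^2$. With $a(y,v):=(\CC\nabla y,\nabla v)$ this means
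\begin{equation}\label{VIE}
a(y,v)-\kappa(\Pi(\nabla y),\nabla v)=(u,v)\quad\forall v\in V.
\end{equation}

\subsection{Known Results}

We have $|\Pi(\xi)-\Pi(\xi')|\le|\DD(\xi-\xi')|$. By Korn's inequality, the operator in \eqref{VIE} is therefore strongly monotone and Lipschitz continuous on $V$. The next lemma collects standard consequences of monotonicity and of the compactness of $L^2(\Omega)\hookrightarrow V^*$, cf.\ \cite{Glowinski,HanReddy,DelosReyes}.

\begin{lemma}\label{lem:known}
Let $X\subset V$ be a closed subspace.
\begin{itemize}
\item[(a)] For $u\in L^2(\Omega)$, the functional $\EE_u$ has a unique minimizer $S_X(u)$ in $X$. It is characterized by \eqref{VIB} or \eqref{VIE} with $X$ in place of $V$. With constants independent of $X$,
\[
\|\nabla(S_X(u_1)-S_X(u_2))\|\le C\|u_1-u_2\|_{X^*}\le C_S\|u_1-u_2\|.
\]
\item[(b)] The functional $f_X(u):=J(S_X(u),u)$ attains its minimum on $L^2(\Omega)$ and on every closed ball.
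\item[(c)] For (E1) and (E2), $\|\nabla(S_V(u)-S_X(u))\|\le C\inf_{v\in X}\|\nabla(S_V(u)-v)\|$.
\item[(d)] For (B) and $y=S_V(u)$ there is $q\in L^\infty(\Omega;\R^2)$ with $|q|\le1$, $q\cdot\nabla y=|\nabla y|$ and $-\dv(\nabla y+q)=u$.
\end{itemize}
\end{lemma}

We abbreviate $S:=S_V$ and $f:=f_V$. We will also use the following inequality for $q,\xi,\zeta\in\R^2$ with $|q|\le1$ and $q\cdot\xi=|\xi|$:
\begin{equation}\label{bregman}
0\le|\xi+\zeta|-q\cdot(\xi+\zeta)\le\min\Big\{2|\zeta|,\frac{|\zeta|^2}{2|\xi|}\Big\}.
\end{equation}
The last bound follows from $2|\xi||\xi+\zeta|\le|\xi|^2+|\xi+\zeta|^2$ and is void if $\xi=0$.

\section{Finite Element Discretization}\label{sec:disc}

Let $\{\mathcal T_h\}$ be a shape-regular and quasi-uniform family of triangulations of $\Omega$ with mesh size $h$. Let $V_h\subset V$ consist of the continuous piecewise polynomials of degree at most $k$, and let $I_h$ be the Lagrange interpolant. We take $k=1$ except in Section~\ref{sec:bingham}. With $S_h:=S_{V_h}$, the variational discretization \cite{Hinze} of \eqref{P} reads
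\begin{equation}\label{Ph}\tag{P$_h$}
\min_{u\in L^2(\Omega)} f_h(u):=J(S_h(u),u).
\end{equation}
For elastoplasticity, $S_h$ is the usual method with piecewise linear displacements and piecewise constant plastic strains.

\begin{proposition}\label{prop:reg}
Let $X=V$ or $X=V_h$, and let $u$ be a local minimizer of $f_X$. Then $u-u_d\in X$ and $\|\nabla(u-u_d)\|\le C\|S_X(u)-y_d\|$.
\end{proposition}

\begin{proof}
For $g\in L^2(\Omega)$ and small $\tau\in\R$, Lemma~\ref{lem:known}(a) gives
\[
0\le f_X(u+\tau g)-f_X(u)\le C|\tau|\,\|S_X(u)-y_d\|\,\|g\|_{X^*}+\tau\nu(u-u_d,g)+O(\tau^2).
\]
Hence $|(u-u_d,g)|\le C\|S_X(u)-y_d\|\,\|g\|_{X^*}$. By the Hahn--Banach theorem and reflexivity, the functional $g\mapsto(u-u_d,g)$ is represented by an element of $X$ with the asserted bound.
\end{proof}

In accordance with the usual gradient equation, we call $\bar p:=\nu(u_d-\bar u)\in V$ the adjoint state of a local solution $\bar u$ of \eqref{P}.

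\section{Error Analysis}\label{sec:error}

\begin{assumption}[Quadratic Growth Condition]\label{ass:growth}
There are a closed ball $B\subset L^2(\Omega)$ centered at $\bar u$ and $c_B>0$ such that $f(u)\ge f(\bar u)+c_B\|u-\bar u\|^2$ for all $u\in B$.
\end{assumption}

\begin{theorem}[Convergence Rate]\label{thm:upper}
Let Assumption~\ref{ass:growth} hold and let $\bar u_h$ minimize $f_h$ over $B$. For (E2) suppose that $S(B)$ is bounded in $H^2(\Omega)$. For (B) suppose that $u_d\in H^1(\Omega)$. Then, for $h$ sufficiently small, $\bar u_h$ is a local solution of \eqref{Ph} and
\[
\|\bar u-\bar u_h\|\le\begin{cases}Ch^{1/2}&\text{for (E1) and (E2)},\\ Ch^{1/2}|\log h|^{1/4}&\text{for (B)}.\end{cases}
\]
\end{theorem}

\begin{proof}
As in \cite{MeyerThoma,MeyerWeymuth}, the inequality $f_h(\bar u_h)\le f_h(\bar u)$ implies
\begin{equation}\label{sqrt}
c_B\|\bar u-\bar u_h\|^2\le (f-f_h)(\bar u_h)+(f_h-f)(\bar u)\le C\max_{u\in\{\bar u,\bar u_h\}}\|S(u)-S_h(u)\|.
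\end{equation}
For (E1), the set $S(B)$ is bounded in $H^2(\Omega)$ by Lemma~\ref{lem:H2}. For (E1) and (E2), the right-hand side of \eqref{sqrt} is therefore $O(h)$ by Lemma~\ref{lem:known}(c). In particular, $\bar u_h$ is eventually an interior point of $B$.

For (B), Theorem~\ref{thm:state} shows that $S_h(u)\to S(u)$ on a dense set of loads. The operators are uniformly Lipschitz continuous with respect to the norm of $V^*$, in which $B$ is compact. So the convergence is uniform on $B$, and \eqref{sqrt} shows again that $\bar u_h$ is eventually an interior point. By Proposition~\ref{prop:reg}, $\bar u$ and $\bar u_h$ are bounded in $H^1(\Omega)$. Now Theorem~\ref{thm:state} bounds the right-hand side of \eqref{sqrt} by $Ch|\log h|^{1/2}$.
\end{proof}

\begin{remark}
We do not verify the regularity assumption for (E2); see \cite{KneesNeff} for results of this type on smooth domains. The next section does not use it. In the examples below, the global solutions of \eqref{Ph} converge to $\bar u$. For small $h$ they are therefore exactly the controls $\bar u_h$ of Theorem~\ref{thm:upper}.
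\end{remark}

\section{An Elastoplastic Example with Smooth Solution}\label{sec:plastic}

Let $\Omega=(-4,4)^2$. For $4/h\in\N$ we divide $\Omega$ into squares $Q$ with centers $x_Q$; in this section $h$ is their side length. We cut each square along the diagonal orthogonal to $(1,\omega)$, where $\omega=\omega(x_1)\in\{\pm1\}$ is constant in each column of squares. A constant $\omega$ gives the standard uniform mesh. For $L\ge1$, the \emph{striped mesh} is given by
\begin{equation}\label{stripes}
\omega(x_1)=(-1)^{\lfloor x_1/\ell\rfloor},\qquad \ell:=h\lceil Lh^{-1/2}\rceil .
\end{equation}

\begin{theorem}[Exact Order for Elastoplasticity]\label{thm:plastic}
Consider (E1) or (E2) with arbitrary $\nu,H,K>0$. There are $y_d,u_d\in C_c^\infty(\Omega)$ and $L\ge1$ with the following properties. Problem \eqref{P} has a solution $\bar u$ with $\bar u,\,S(\bar u),\,\bar p\in C_c^\infty(\Omega)$ and
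\begin{equation}\label{global}
f(u)\ge f(\bar u)+\frac\nu4\|u-\bar u\|^2\quad\forall u\in L^2(\Omega).
\end{equation}
On the meshes \eqref{stripes} with $h$ sufficiently small, every global solution $\bar u_h$ of \eqref{Ph} satisfies
\[
\|\bar u-\bar u_h\|\simeq h^{1/2}.
\]
\end{theorem}

\subsection{Construction of the Data}

Choose $s\in C_c^\infty(\frac12,3)$ with $0\le s\le1$ and $\{s=1\}=[1,2]$, and set $Z:=\{1\le r\le2\}$. We define
\[
\begin{aligned}
\bar y&:=-\int_r^\infty s(\rho)\di\rho,& n&:=e_r&&\text{for (E1)},\\
\bar y&:=-\sqrt2\,r e_\theta\int_r^\infty \frac{s(\rho)}\rho\di\rho,\quad& n&:=\frac{e_r\otimes e_\theta+e_\theta\otimes e_r}{\sqrt2}&&\text{for (E2)}.
\end{aligned}
\]
Then $\bar y\in C_c^\infty(\Omega)$, $|n|=1$, $\DD n=n$ and $\DD\nabla\bar y=s\,n$. Thus $\Pi(\nabla\bar y)=0$, and the material is at the yield limit exactly on $Z$.

For every smooth scalar function $g$ there is $z\in C_c^\infty(\Omega)$ with
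\begin{equation}\label{transport}
n:\nabla z=g\quad\text{on }Z.
\end{equation}
Indeed, near $Z$ take $z=\int_1^r g(\rho e_r)\di\rho$ for (E1) and $z=\sqrt2\,re_\theta\int_1^r g(\rho e_r)\rho^{-1}\di\rho$ for (E2), and multiply by a cutoff function.

Let $U:=\{1<r<2,\ 0<\theta<\pi/4\}$ and fix $\lambda\in C_c^\infty(U)$ with $0\le\lambda\le1/8$ and $\lambda\not\equiv0$. With $\beta:=\nu/(8C_S^2)$ we set
\[
\bar u:=-\dv\CC\nabla\bar y,\qquad u_d:=\bar u+\frac\beta\nu\,\bar y,\qquad y_d:=\bar y+\beta\dv(\CC\nabla\bar y-\kappa\lambda n).
\]
Then $\bar y=S(\bar u)$ and $\bar p=\beta\bar y$. For a pair $(y,u)\in V\times L^2(\Omega)$ we write
\[
w:=y-\bar y,\qquad \eta:=u-\bar u,\qquad t:=n:\nabla w .
\]
Expanding the objective gives
\begin{equation}\label{expand}
J(y,u)-f(\bar u)=\frac12\|w\|^2+\frac\nu2\|\eta\|^2+\beta\big[a(w,\bar y)-(\eta,\bar y)\big]-\beta\kappa\int_\Omega\lambda t\di x .
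\end{equation}
If $y=S_h(u)$, then \eqref{VIE} and Lemma~\ref{lem:known}(a),(c) yield
\begin{gather}
a(w,v_h)=(\eta,v_h)+\kappa(\Pi(\nabla y),\nabla v_h)\quad\forall v_h\in V_h,\label{erroreq}\\
\|\nabla w\|\le C_S\|\eta\|+Ch.\label{wbound}
\end{gather}
In this section the constants $c,C$ are independent of $u$, $\omega$ and $L$ unless stated otherwise.

\begin{lemma}\label{lem:growthE}
The growth condition \eqref{global} holds. For $u\in L^2(\Omega)$ and $y=S_h(u)$ we have
\[
f_h(u)-f(\bar u)\ge\frac\nu4\|\eta\|^2+\beta\kappa\int_\Omega|\Pi(\nabla y)|-\lambda t\di x-Ch(h+\|\eta\|).
\]
\end{lemma}

\begin{proof}
For any $y\in V$ put $\xi:=\DD\nabla y$. Since $\Pi(\nabla\bar y)=0$, we have $|\Pi(\nabla y)|\le|\nabla w|$. Where $|\xi|>1$, we also have $\frac{\xi}{|\xi|}:\nabla\bar y\ge|\xi|-|\nabla w|\ge1-|\nabla w|$. On $Z$ there holds $|\xi|-1\ge n:\xi-1=t$. Therefore
\begin{equation}\label{pointwise}
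\Pi(\nabla y):\nabla\bar y\ge|\Pi(\nabla y)|-|\nabla w|^2\ \text{ in }\Omega,\qquad |\Pi(\nabla y)|\ge t_+\ \text{ in }Z.
\end{equation}
Let $y=S_h(u)$. Testing \eqref{erroreq} with $I_h\bar y$ and using \eqref{wbound}, we obtain
\[
a(w,\bar y)-(\eta,\bar y)\ge\kappa(\Pi(\nabla y),\nabla\bar y)-Ch(h+\|\eta\|).
\]
We insert this and \eqref{pointwise} into \eqref{expand}. Since $\beta\kappa\|\nabla w\|^2\le\frac\nu4\|\eta\|^2+Ch^2$, the discrete inequality follows. For $y=S(u)$ we can test with $\bar y$ itself and get the same inequality without the terms containing $h$. The integrand is nonnegative by \eqref{pointwise}, which proves \eqref{global}.
\end{proof}

\subsection{A Lower Bound for the Discrete Objective}

For $v_h\in V_h$, let $G_Q(v_h)$ be the mean of $\nabla v_h$ over $Q$. Let $d_Q(v_h)\in\R^m$ be half the difference of the values of $\partial_1v_h$ on the upper and the lower edge of $Q$. Fix vectors $e^+\in\{\pm(1,1)\}$ and $e^-\in\{\pm(1,-1)\}$. Writing out the gradients on the two triangles of $Q$ shows that
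\begin{equation}\label{twotri}
\nabla v_h=G_Q(v_h)+\sigma\,d_Q(v_h)\otimes e^\omega\quad\text{on }Q.
\end{equation}
Here $\sigma=1$ on one triangle and $\sigma=-1$ on the other, and the function $\sigma$ does not depend on $v_h$. By Taylor expansion,
\begin{equation}\label{taylor}
G_Q(I_h\bar y)=\nabla\bar y(x_Q)+O(h^2),\qquad d_Q(I_h\bar y)=\tfrac h2\partial_1\partial_2\bar y(x_Q)+O(h^2).
\end{equation}
The strain of $I_h\bar y$ thus oscillates about the yield limit with amplitude $h|c^\omega|$, where
\[
c^\pm:=\tfrac12\,n:(\partial_1\partial_2\bar y\otimes e^\pm)\quad\text{on }Z.
\]
On $Z$ one computes $\partial_1\partial_2\bar y=-\sin(2\theta)/(2r)$ for (E1) and $\partial_1\partial_2\bar y=-\sqrt2\cos(2\theta)\,e_r/r$ for (E2). We choose the signs of $e^\pm$ such that
\[
c^\pm=\frac{\sin2\theta}{4r}(\cos\theta\pm\sin\theta)\ \text{ for (E1)},\qquad
c^\pm=\frac{\cos2\theta}{2r}(\cos\theta\mp\sin\theta)\ \text{ for (E2)}.
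\]
In $U$ both functions are positive, and $c^+-c^-$ has a strict sign. Consequently,
\begin{equation}\label{Lambda}
\Lambda_h:=\int_\Omega\lambda c^\omega\di x\ge c,\qquad \gamma:=\frac12\Big|\int_\Omega\lambda(c^+-c^-)\di x\Big|>0.
\end{equation}
The next lemma shows that discrete states near $\bar y$ cannot avoid this oscillation.

\begin{lemma}\label{lem:lower}
Let $h$ be sufficiently small, $u\in L^2(\Omega)$ and $y=S_h(u)$. For $\varphi\in\{\lambda,\omega\lambda\}$ we have
\begin{equation}\label{osc}
\Big|\int_\Omega\varphi\,\sigma t\di x-h\int_\Omega\varphi\,c^\omega\di x\Big|\le Ch(h+\|\eta\|).
\end{equation}
Moreover, with $R(u):=\int_\Omega\frac12|\Pi(\nabla y)|+\lambda(1+\sigma)|t|\di x\ge0$,
\begin{equation}\label{lower}
f_h(u)-f(\bar u)\ge\beta\kappa\big(h\Lambda_h+R(u)\big)+\frac\nu8\|\eta\|^2-Ch^2.
\end{equation}
\end{lemma}

\begin{proof}
For small $h$, all squares that meet $\supp\lambda$ lie in $U$. On such a square let $n_Q$ and $\varphi_Q$ denote the values at $x_Q$. Since $(n-n_Q):\nabla\bar y=(n-n_Q):n=\frac12|n-n_Q|^2$, we have
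\[
t=n_Q:\nabla y-1+O(h^2+h|\nabla w|)\quad\text{on }Q.
\]
Further, $|\varphi-\varphi_Q||t|\le Ch|\nabla w|$, and $\sigma$ has mean zero on $Q$. So \eqref{twotri} gives
\[
\int_\Omega\varphi\,\sigma t\di x=\sum_Q h^2\varphi_Q\,(n_Qe^\omega)\cdot d_Q(y)+O(h^2+h\|\nabla w\|).
\]
We split $y=I_h\bar y+v_h$. By \eqref{taylor}, the contribution of $I_h\bar y$ to the sum is $h\int_\Omega\varphi c^\omega\di x+O(h^2)$. For $v_h$ we sum by parts within each column. As $\omega$ is constant there, the coefficients $\varphi_Qn_Qe^\omega$ of neighboring squares differ by $O(h)$. The contribution of $v_h$ is hence bounded by $Ch\|\nabla v_h\|_{L^1(\Omega)}\le Ch(h+\|\nabla w\|)$. With \eqref{wbound} this proves \eqref{osc}.

Since $2\lambda(1+\sigma)\le\frac12$, the second inequality in \eqref{pointwise} implies
\[
|\Pi(\nabla y)|-\lambda t=\lambda\sigma t+|\Pi(\nabla y)|-\lambda(1+\sigma)t\ge\lambda\sigma t+\tfrac12|\Pi(\nabla y)|+\lambda(1+\sigma)|t|.
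\]
Now \eqref{lower} follows from Lemma~\ref{lem:growthE}, \eqref{osc} with $\varphi=\lambda$, and Young's inequality.
\end{proof}

\begin{corollary}[Failure of the Aubin--Nitsche Trick]\label{cor:nitsche}
For every choice of $\omega$, in particular on the standard uniform mesh, $\|S(\bar u)-S_h(\bar u)\|\simeq h$ for small $h$.
\end{corollary}

\begin{proof}
By \eqref{lower} and \eqref{Lambda}, $ch\le f_h(\bar u)-f(\bar u)\le C\|S(\bar u)-S_h(\bar u)\|$. The upper bound follows from \eqref{wbound}.
\end{proof}

\subsection{Proof of the Exact Order}

From now on the mesh is given by \eqref{stripes}. We need a variant of the supercloseness estimate of Oganesyan and Rukhovets \cite{OR}.

\begin{lemma}\label{lem:super}
For $v\in C^3(\bar\Omega)\cap V$ and $v_h\in V_h$,
\[
|a(v-I_hv,v_h)|\le C\big(h^2+h\sqrt{h/\ell}\,\big)\|v\|_{C^3(\bar\Omega)}\|\nabla v_h\|.
\]
\end{lemma}

\begin{proof}
It suffices to estimate $(\partial_i(v-I_hv),\partial_jv_h)$ for scalar functions. Every triangle has exactly one edge parallel to $e_j$. If this edge lies on $\partial\Omega$, then $\partial_jv_h=0$ on the triangle. Otherwise $\partial_jv_h$ is constant on the union $P$ of the two triangles sharing the edge. Unless the edge separates two stripes, $P$ is symmetric about the midpoint of the edge. For a quadratic polynomial the interpolation error is then even about this point, so its gradient has mean zero on $P$. Hence $|\int_P\nabla(v-I_hv)\di x|\le Ch^2|P|\,\|v\|_{C^3(\bar\Omega)}$. The remaining sets $P$ have total area $O(h/\ell)$, and on them we use $|\nabla(v-I_hv)|\le Ch\|v\|_{C^2(\bar\Omega)}$.
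\end{proof}

We now show that the leading term in \eqref{lower} is almost attained.

\begin{lemma}\label{lem:competitor}
For every $\epsilon_0>0$ there is $L\ge1$ such that, for $h$ sufficiently small,
\[
\min f_h-f(\bar u)\le\beta\kappa h\Lambda_h+\epsilon_0h.
\]
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $\supp\lambda$, and let $M\ge\max_Z|c^\pm|$. The functions
\[
c_0:=\tfrac12\chi(c^++c^-)+(1-\chi)M,\qquad c_1:=\tfrac12\chi(c^+-c^-)
\]
satisfy $c_0+\omega c_1\ge|c^\omega|$ on $Z$ and $c_0+\omega c_1=c^\omega$ on $\supp\lambda$. Let $z_0$ solve \eqref{transport} with $g=c_0$. Since $ne_1\ne0$ in $U$, we can define $z_1:=c_1ne_1/|ne_1|^2\in C_c^\infty(U)$. Then $n:(z_1\otimes e_1)=c_1$.

Let $\epsilon>0$. Mollifying a sawtooth function, we find a smooth $2$-periodic function $\Theta$ with $\|\Theta'-(-1)^{\lfloor\cdot\rfloor}\|_{L^2(0,2)}\le\epsilon$. Set
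\[
z:=z_0+\ell\,\Theta(x_1/\ell)\,z_1,\qquad y^*:=\bar y-hz,\qquad u^*:=-\dv\CC\nabla y^* .
\]
Below, $C$ is independent of $\epsilon$ and $L$, $C_\epsilon$ is independent of $L$, and Landau symbols refer to $h\to0$ with $\epsilon$ and $L$ fixed. Note that $\ell\to0$, $h/\ell\to0$ and $h/\ell^2\le L^{-2}$. From $|D^jz|\le C_\epsilon\ell^{1-j}$ for $j=1,2,3$ we get
\begin{equation}\label{ustar}
\|y^*\|_{C^3(\bar\Omega)}\le C_\epsilon,\qquad \|u^*-\bar u\|^2\le C_\epsilon L^{-2}h,\qquad |\nabla(I_hy^*-\bar y)|\le C_\epsilon h.
\end{equation}
With $\varrho:=(\Theta'(x_1/\ell)-\omega)c_1$ we also have
\begin{equation}\label{nz}
n:\nabla z=c_0+\omega c_1+\varrho+o(1)\ \text{ uniformly on }Z,\qquad\|\varrho\|\le C\epsilon.
\end{equation}

We first show that $I_hy^*$ is almost elastic. On a square $Q\subset Z$ we linearize the norm at $n(x_Q)$. By \eqref{twotri}, \eqref{taylor}, \eqref{nz} and $|\nabla(z-I_hz)|\le C_\epsilon h/\ell$,
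\[
|\DD\nabla I_hy^*|=1+h\sigma c^\omega-h\,n:\nabla z+o(h)\le1+h|\varrho|+o(h).
\]
In all of $\Omega$, \eqref{ustar} gives $|\Pi(\nabla I_hy^*)|\le(s-1+C_\epsilon h)_+$. So $h^{-1}\Pi(\nabla I_hy^*)$ is bounded and tends to zero pointwise outside $Z$. The squares that meet $\partial Z$ have total area $O(h)$. By dominated convergence,
\[
\|\Pi(\nabla I_hy^*)\|\le C\epsilon h+o(h).
\]
The residual of $I_hy^*$ in the discrete state equation with load $u^*$ is
\[
v_h\mapsto a(I_hy^*-y^*,v_h)-\kappa(\Pi(\nabla I_hy^*),\nabla v_h).
\]
By Lemma~\ref{lem:super}, its norm in $V_h^*$ is at most $C\epsilon h+o(h)$. Strong monotonicity and $\|y^*-I_hy^*\|=O(h^2)$ now imply $\|S_h(u^*)-y^*\|\le C\epsilon h+o(h)$. Therefore
\[
f_h(u^*)\le J(y^*,u^*)+C\epsilon h+o(h).
\]
For the pair $(y^*,u^*)$ the bracket in \eqref{expand} vanishes, and $t=-h\,n:\nabla z$. With \eqref{ustar} and \eqref{nz} we arrive at
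\[
f_h(u^*)-f(\bar u)\le\beta\kappa h\Lambda_h+\big(C\epsilon+C_\epsilon L^{-2}+o(1)\big)h.
\]
It remains to choose first $\epsilon$, then $L$, and finally $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plastic}]
Let $u=\bar u_h$ be a global solution of \eqref{Ph}, and let $y=S_h(u)$ and $R=R(u)$. Let $\epsilon_0>0$, to be fixed below, and take $L$ from Lemma~\ref{lem:competitor}. Comparing that lemma with \eqref{lower}, we obtain for small $h$
\begin{equation}\label{Rsmall}
\beta\kappa R+\frac\nu8\|\eta\|^2\le2\epsilon_0h.
\end{equation}
This is the upper bound. For the lower bound we estimate $\mathcal I:=\int_\Omega\omega\lambda t\di x$ in two ways. Let $\Psi(x_1):=\int_0^{x_1}\omega$, so that $|\Psi|\le\ell$. Recall that $h\le\ell$.

\emph{The mesh forces $\mathcal I$ to be large.} We have $\omega c^\omega=\frac12(c^+-c^-)+\frac12\Psi'(c^++c^-)$. Integration by parts gives $|\int_\Omega\omega\lambda c^\omega\di x|\ge\gamma-C\ell$. Writing $t=(1+\sigma)t-\sigma t$ and using \eqref{osc} with $\varphi=\omega\lambda$, we find
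\begin{equation}\label{Ilarge}
|\mathcal I|\ge\gamma h-R-C\ell(h+\|\eta\|).
\end{equation}

\emph{The state equation bounds $\mathcal I$ by the control error.} The linear map $b\mapsto(\CC(b\otimes e_1))e_1$ is positive definite on $\R^m$. So there are $b,g\in C_c^\infty(U)$ with
\[
\lambda n=\CC(b\otimes e_1)+g\otimes e_2 .
\]
The function $\Psi$ is affine on each triangle, so that $\Psi b$ has bounded second derivatives there. Hence $v_h:=I_h(\Psi b)$ satisfies $|v_h|+|\nabla v_h-\omega\,b\otimes e_1|\le C\ell$. Testing \eqref{erroreq} with $v_h$ yields
\[
\Big|\int_\Omega\omega\,\CC(b\otimes e_1):\nabla w\di x\Big|\le CR+C\ell(\|\eta\|+\|\nabla w\|).
\]
Since $\omega=\Psi'$ does not depend on $x_2$, two integrations by parts give
\[
\Big|\int_\Omega\omega\,g\cdot\partial_2w\di x\Big|=\Big|\int_\Omega\Psi\,\partial_1(\partial_2g\cdot w)\di x\Big|\le C\ell\|\nabla w\|.
\]
In view of \eqref{wbound} we conclude that $|\mathcal I|\le CR+C\ell(h+\|\eta\|)$.

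Together with \eqref{Ilarge} this shows $\gamma h\le C_1R+C\ell(h+\|\eta\|)$, where $C_1$ is independent of $\epsilon_0$ and $L$. We fix $\epsilon_0:=\beta\kappa\gamma/(4C_1)$. Then $C_1R\le\gamma h/2$ by \eqref{Rsmall}, and thus $\|\eta\|\ge ch/\ell-h$. Since $\ell\le2Lh^{1/2}$, the assertion follows.
\end{proof}

\section{Examples for Bingham Flow with Reduced Regularity}\label{sec:bingham}

We turn to (B) and allow any degree $k\ge1$. Let $\Omega$ contain the disc $\{r\le3\}$. The meshes must not be aligned everywhere with the circles around the origin.

\begin{assumption}\label{ass:mesh}
There are a nonempty open interval $\Gamma$ of polar angles and $c_\Gamma>0$, both independent of $h$, with the following property. If a point $x\neq0$ with polar angle in $\Gamma$ lies on an edge with unit normal $n_E$, then $|e_\theta(x)\cdot n_E|\ge c_\Gamma$.
\end{assumption}

This holds whenever the family has finitely many edge directions. In particular, it holds for the uniform refinements of any initial triangulation.

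\begin{theorem}[Exact Order for Bingham Flow]\label{thm:bingham}
Let $\nu>0$ and $\vartheta\in(0,1]$. There are $y_d\in C_c^\infty(\Omega)$ and $u_d\in W^{1,\infty}(\Omega)$, with $u_d\in C_c^\infty(\Omega)$ if $\vartheta=1$, such that \eqref{P} has a solution $\bar u$ that satisfies \eqref{global} and has the following property. For every $k\ge1$, every family of meshes satisfying Assumption~\ref{ass:mesh} and $h$ sufficiently small, all global solutions $\bar u_h$ of \eqref{Ph} satisfy
\[
\|\bar u-\bar u_h\|\simeq\ell^{1+\vartheta/2},\qquad\text{where }\ \ell:=h^{k/(k+1)}.
\]
\end{theorem}

Note that $(h/\ell)^k=\ell\to0$ as $h\to0$.

\subsection{Construction of the Data}

Let $\beta:=\sqrt{\nu/8}$ and $\alpha_0:=\beta/3$. For $\vartheta=1$ put $A:=[1,2]$. For $\vartheta<1$ put
\[
A:=\bigcup_{i\ge1}[r_{2i},r_{2i-1}],\qquad r_i:=1+i^{-\vartheta/(1-\vartheta)}.
\]
Let $\alpha:=\alpha_0$ on $A$ and $\alpha:=0$ elsewhere. Let $\Sigma:=\partial A$, so that $1,2\in\Sigma$. We denote by $\Sigma_\ell$ the set of points of $\Sigma$ whose distance to the rest of $\Sigma$ is at least $6\ell$. For small $\delta$ and $\ell$ we have
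\begin{equation}\label{count}
|\{\rho\in\R:\dist(\rho,\Sigma)\le\delta\}|\le C\delta^\vartheta,\qquad N:=\#\Sigma_\ell\ge c\ell^{\vartheta-1}.
\end{equation}
This is obvious for $\vartheta=1$ and follows from $r_i-r_{i+1}\simeq i^{-1/(1-\vartheta)}$ otherwise.

Next choose $s\in C^{1}_c(\frac12,3)$, smooth except at $1$ and $2$, with $0\le s\le1$ and $s=1$ on $[1,2]$. For $j\in\{1,2\}$ and $r\notin[1,2]$ close to $j$ we require
\begin{equation}\label{sdef}
s(r)=1-\frac{\alpha_0}{\nu r}\int_j^r\rho(\rho-j)\di\rho ,
\end{equation}
which is compatible with the other conditions. Finally let $b\in C_c^\infty(\{s>\frac12\})$ satisfy $0\le b\le1$ and $b=1$ near $[1,2]$. We regard $\alpha,s,b$ as radial functions and define
\[
\bar u:=-\dv(s e_r),\quad\ \bar p:=-\int_r^\infty\alpha(\rho)\di\rho,\quad\ u_d:=\bar u+\frac{\bar p}\nu,\quad\ y_d:=\beta\dv(be_r).
\]
Then $u_d$ is Lipschitz continuous. If $\vartheta=1$, then \eqref{sdef} gives $u_d=-1/r+\alpha_0(r-2)/\nu$ in a neighborhood of $\{1\le r\le2\}$, so that $u_d\in C_c^\infty(\Omega)$.

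We introduce the functional
\[
\GG(v):=\|\nabla v\|_{L^1(\Omega)}-(\bar u,v)=\int_\Omega|\nabla v|-s\,e_r\cdot\nabla v\di x .
\]
Its integrand is nonnegative, so \eqref{VIB} shows that $S(\bar u)=0$. Since $\GG(\bar p)=0$, the load $\bar u$ holds the fluid exactly at the onset of flow.

\begin{lemma}\label{lem:growthB}
Let $X=V$ or $X=V_h$, and let $v\in X$ satisfy $|\nabla v|\le\beta b$. Then, for all $u\in L^2(\Omega)$ and $\eta:=u-\bar u$,
\[
f_X(u)-f(\bar u)\ge\frac\nu4\|\eta\|^2-\|\bar p-v\|\,\|\eta\|-\GG(v).
\]
In particular, \eqref{global} holds.
\end{lemma}

\begin{proof}
With $y:=S_X(u)$ we have
\begin{equation}\label{expandB}
f_X(u)-f(\bar u)=\frac12\|y\|^2+\frac\nu2\|\eta\|^2-(y_d,y)-(\bar p,\eta).
\end{equation}
Testing the variational inequality with $0$ and with $y+v$ gives
\[
\GG(y)\le(\eta,y),\qquad (\eta,v)\le(\nabla y,\nabla v)+\GG(v)\le\beta\int_\Omega b|\nabla y|\di x+\GG(v).
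\]
Because of $b\le b/s\le2$ on $\supp b$, we also have
\[
-(y_d,y)=\beta\int_\Omega\frac bs\,s\,e_r\cdot\nabla y\di x\ge\beta\int_\Omega b|\nabla y|\di x-2\beta\GG(y).
\]
Finally, $\frac12\|y\|^2-2\beta(\eta,y)\ge-2\beta^2\|\eta\|^2=-\frac\nu4\|\eta\|^2$. Inserting these estimates into \eqref{expandB} proves the inequality. The choice $X=V$, $v=\bar p$ yields \eqref{global}.
\end{proof}

\subsection{Approximation of the Adjoint State}

\begin{lemma}\label{lem:approx}
Let $L\ge1$ and $\delta:=L\ell$. For $h$ sufficiently small there is $v_h\in V_h$ with
\[
|\nabla v_h|\le\beta b,\qquad\|\bar p-v_h\|\le C\delta^{1+\vartheta/2},\qquad\GG(v_h)\le C(h/\delta)^{2k}\delta^\vartheta,
\]
where $C$ is independent of $L$.
\end{lemma}

\begin{proof}
We shift the part of $\alpha$ in $[1,1+\delta]$ by $\delta$ to the right and the part in $[2-\delta,2]$ by $\delta$ to the left, and add both to the remaining part. The resulting function $\tilde\alpha$ is supported in $[1+\delta,2-\delta]$ and satisfies $0\le\tilde\alpha\le2\alpha_0$. Let $\phi(\rho)=c\exp(-1/(1-\rho^2))$ be the standard mollifier on $(-1,1)$, and set
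\[
\alpha_\delta:=\tilde\alpha*\big(\delta^{-1}\phi(\cdot/\delta)\big),\qquad p_\delta:=-\int_r^\infty\alpha_\delta(\rho)\di\rho,\qquad v_h:=I_hp_\delta .
\]
Then $\supp\alpha_\delta\subset[1,2]$ and $|p_\delta-\bar p|\le C\delta$. Since $\phi$ is even, $p_\delta=\bar p$ wherever $\dist(r,\Sigma)\ge3\delta$.

Put $\mu:=(h/\delta)^k$ and $\zeta:=\nabla(v_h-p_\delta)$. As $\int_{-1}^1|\phi^{(j)}|^2/\phi<\infty$ for all $j$, the Cauchy--Schwarz inequality gives $|\alpha_\delta^{(j)}|\le C_j\delta^{-j}\sqrt{\alpha_\delta}$. Taylor expansion with a remainder of order $k$ then shows
\[
\sup_{|\rho-r|\le h}|\alpha_\delta^{(j)}(\rho)|\le C\delta^{-j}\big(\sqrt{\alpha_\delta(r)}+\mu\big),\qquad 0\le j\le k .
\]
The elementwise interpolation estimate $|\zeta|\le Ch^k\sup_T|D^{k+1}p_\delta|$ thus yields
\[
|\zeta|\le C\mu\big(\sqrt{\alpha_\delta}+\mu\big)\quad\text{a.e.\ in }\Omega.
\]
In particular, $|\nabla v_h|\le2\alpha_0+C\mu\le\beta$ for small $h$. Since $\nabla v_h=0$ on the triangles that do not meet $\{1\le r\le2\}$, this proves $|\nabla v_h|\le\beta b$.

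We apply \eqref{bregman} with $q=se_r$ and $\xi=\alpha_\delta e_r$, using the first bound where $\alpha_\delta\le\mu^2$ and the second one elsewhere. It follows that the integrand of $\GG(v_h)$ is at most $C\mu^2$. Moreover, $|\bar p-v_h|\le C\delta$. We use these two bounds on $\{\dist(r,\Sigma)\le4\delta\}$, which has area $O(\delta^\vartheta)$ by \eqref{count}. Any other point lies in a triangle on which $p_\delta=\bar p$ and $\alpha$ is identically $0$ or $\alpha_0$. There the integrand is at most $Ch^{2k}\le C\mu^2\delta^\vartheta$, and $|\bar p-v_h|\le Ch^{k+1}\le C\delta^2$.
\end{proof}

\subsection{Proof of the Exact Order}

The discrete fluid withstands certain oscillating loads that would set the exact fluid in motion. The reason is that a finite element function whose gradient is almost radial can have only small jumps of its derivatives. The control can exploit this to reduce the objective.

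\begin{lemma}\label{lem:lock}
For $h$ sufficiently small, $\min f_h\le f(\bar u)-c\ell^{2+\vartheta}$.
\end{lemma}

\begin{proof}
\emph{Step 1: An oscillating load.} At $\rho\in\Sigma_\ell$ the function $\alpha$ jumps by $\sigma_\rho\alpha_0$ with $\sigma_\rho\in\{\pm1\}$. Choose $\chi\in C_c^\infty(\Gamma)$ with $\int_\Gamma\chi(\theta)\cos^{k+1}\theta\di\theta=1$ and $\Phi\in C_c^\infty(-1,1)$ with $\Phi^{(k-1)}(0)=1$. Set
\[
F:=\chi(\theta)\sum_{\rho\in\Sigma_\ell}\sigma_\rho\,\Phi\Big(\frac{r-\rho}\ell\Big),\qquad\psi:=\ell^{k+2}\partial_1^{k+1}F .
\]
The summands have disjoint supports. Hence $|D^jF|\le C\ell^{-j}$ for $j\le k+1$, and $\|\psi\|^2\le C\ell^3N$.

Near the support of the summand belonging to $\rho$, the distribution $\partial_1^2\bar p$ is the sum of a bounded function and the measure $\sigma_\rho\alpha_0\cos^2\theta\,\mathcal H^1$ on the circle $\{r=\rho\}$. On this circle, $\partial_1^{k-1}F=\sigma_\rho\ell^{1-k}(\chi\cos^{k-1}\theta+O(\ell))$. For small $h$ we therefore have
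\begin{equation}\label{gain}
(\bar p,\psi)=\ell^{k+2}\langle\partial_1^2\bar p,\partial_1^{k-1}F\rangle=\ell^3\sum_{\rho\in\Sigma_\ell}\big(\alpha_0\rho+O(\ell)\big)\ge\frac{\alpha_0}2\ell^3N .
\end{equation}

\emph{Step 2: On $V_h$ this load acts almost like a tangential stress.} Let $D:=\{\dist(r,\Sigma_\ell)\le2\ell\}$. We claim that
\begin{equation}\label{locking}
|(\psi,v_h)|\le C_2\,\ell\int_D|e_\theta\cdot\nabla v_h|+h|\nabla v_h|\di x\quad\forall v_h\in V_h .
\end{equation}
Let $E$ be an edge that contains a point $x_E\in\supp F$. The two adjacent triangles $T,T'$ lie in $D$. Let $P_E$ be the difference of the polynomials that represent $v_h$ on $T$ and on $T'$. It vanishes on the line through $E$. By Assumption~\ref{ass:mesh}, the vector $e:=e_\theta(x_E)$ is uniformly transversal to this line. Integrating in the direction $e$, we get
\[
\sup_{|x-x_E|\le h}|P_E|\le Ch\sup_{|x-x_E|\le Ch}|e\cdot\nabla P_E|\le Ch^{-1}\int_{T\cup T'}|e\cdot\nabla v_h|\di x .
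\]
The last step uses scaling and the equivalence of norms for each of the two polynomials separately. An inverse estimate and $|e-e_\theta|\le Ch$ on $T\cup T'$ give
\[
\int_E|\partial_1^jP_E|\di\mathcal H^1\le Ch^{-j}\int_{T\cup T'}|e_\theta\cdot\nabla v_h|+h|\nabla v_h|\di x,\qquad1\le j\le k .
\]
We now integrate by parts $k+1$ times on each triangle. Since $\partial_1^{k+1}v_h=0$ there and $v_h$ is continuous, only the jumps of its derivatives remain:
\[
|(\psi,v_h)|\le\ell^{k+2}\sum_E\sum_{j=1}^k\int_E|\partial_1^jP_E|\,|\partial_1^{k-j}F|\di\mathcal H^1 .
\]
Because of $\ell^{k+2}h^{-j}\ell^{j-k}\le\ell^{k+2}h^{-k}=\ell$, this proves \eqref{locking}.

\emph{Step 3: A control with zero discrete state.} Let $\omega(r)\in[0,1]$ be a cutoff function with $\omega=1$ on $D$, $\omega=0$ for $\dist(r,\Sigma_\ell)\ge3\ell$, and $|\omega'|\le C/\ell$. For a fixed $\tau\in(0,1]$ put
\[
\epsilon:=2C_2^2\tau^2\ell^2,\qquad u^*:=-\dv\big((s-\epsilon\omega)e_r\big)+\tau\psi .
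\]
For small $h$ we have $0\le s-\epsilon\omega\le1$ in $\Omega$ and $s-\epsilon\omega\le1-\epsilon$ in $D$. By \eqref{locking} and the orthogonality of $e_r$ and $e_\theta$,
\[
(u^*,v_h)\le\int_{\Omega\setminus D}|\nabla v_h|\di x+\Big(\sqrt{(1-\epsilon)^2+\epsilon/2}+C_2\tau\ell h\Big)\int_D|\nabla v_h|\di x .
\]
The square root is at most $1-\epsilon/2$ if $\epsilon\le2/3$, and $C_2\tau\ell h\le\epsilon/2$ if $h/\ell\le C_2\tau$. So for small $h$ we have $(u^*,v_h)\le\|\nabla v_h\|_{L^1(\Omega)}$ for all $v_h\in V_h$. This means $S_h(u^*)=0$.

For $\eta:=u^*-\bar u=\epsilon\dv(\omega e_r)+\tau\psi$ we have $\|\eta\|^2\le C\tau^2\ell^3N$. Hence \eqref{expandB} and \eqref{gain} give
\[
f_h(u^*)-f(\bar u)=\frac\nu2\|\eta\|^2+\epsilon\int_\Omega\omega\alpha\di x-\tau(\bar p,\psi)\le\Big(C\tau^2-\frac{\alpha_0}2\tau\Big)\ell^3N
\]
with $C$ independent of $\tau$. We fix $\tau$ small and use \eqref{count}.
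\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bingham}]
Let $\eta:=\bar u_h-\bar u$. We combine Lemmas~\ref{lem:growthB}, \ref{lem:approx} and~\ref{lem:lock}. Since $(h/\delta)^{2k}=L^{-2k}\ell^2$, we obtain for small $h$
\[
\frac\nu4\|\eta\|^2+c\ell^{2+\vartheta}\le C(L\ell)^{1+\vartheta/2}\|\eta\|+CL^{\vartheta-2k}\ell^{2+\vartheta},
\]
with $c$ and $C$ independent of $L$. As $\vartheta<2k$, we can fix $L$ such that $CL^{\vartheta-2k}\le c/2$. Then
\[
\frac\nu4\|\eta\|^2+\frac c2\ell^{2+\vartheta}\le C\ell^{1+\vartheta/2}\|\eta\|,
\]
which implies both bounds.
\end{proof}

\begin{remark}~
\begin{itemize}
\item By \eqref{count}, $\|\bar p-I_h\bar p\|\le Ch^{1+\vartheta/2}$. The control thus converges as if the mesh size were $h^{k/(k+1)}$ instead of $h$.
\item The function $\bar p/\nu$ solves the total variation problem of \cite{ROF} with datum $u_d$. The influence of the mesh orientation on discrete total variations is well known in that context, see e.g.\ \cite{BNS}.
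\item Some questions remain open. We do not know whether the order $1/2$ occurs for elastoplasticity with smooth data on the standard uniform mesh. For Bingham flow with smooth data and linear elements, our results only locate the worst order in $[1/2,3/4]$. For $k\ge2$ we have no general upper bound that matches Theorem~\ref{thm:bingham}.
\end{itemize}
\end{remark}

\appendix
\section{Error Estimates for the State}\label{sec:app}

This appendix is needed only for Theorem~\ref{thm:upper}. The $H^2$-bound below is classical, cf.\ \cite{Brezis,CianchiMazya}. The weighted bound uses an idea known from the $p$-Laplacian \cite{DS}.

\begin{lemma}\label{lem:H2}
Consider (B) or (E1), and let $y=S(u)$. Then $\|y\|_{H^2(\Omega)}\le C\|u\|$. If $u\in H^1(\Omega)$, then for $0<\epsilon\le1/2$
\begin{equation}\label{weighted}
\int_\Omega\frac{|D^2y|^2}{|\nabla y|+\epsilon}\di x\le C|\log\epsilon|\big(1+\|u\|_{H^1(\Omega)}^2\big).
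\end{equation}
\end{lemma}

\begin{proof}
In both models, $W$ is the sum of $\frac{c_W}2|\xi|^2$ with $c_W>0$ and a radial, convex, Lipschitz continuous function. Mollification gives smooth radial densities $W_i$ with $c_WI\le D^2W_i\le C_iI$ and $W_i\to W$ uniformly. Let $\Omega_i\supset\Omega$ be smooth convex domains within distance $1/i$ of $\Omega$. We extend $u$ boundedly to $L^2(\R^2)$, or to $H^1(\R^2)$ if $u\in H^1(\Omega)$, and approximate it there by smooth functions $u_i$. The solutions $y_i\in H_0^1(\Omega_i)$ of $-\dv DW_i(\nabla y_i)=u_i$ are smooth up to the boundary, see \cite[Chapter~4]{LU}.

Let $\Xi(\xi)=\xi$, or $\Xi(\xi)=\xi/\sqrt{|\xi|^2+\tau^2}$ with $\tau>0$. The fields $F:=DW_i(\nabla y_i)$ and $G:=\Xi(\nabla y_i)$ are nonnegative multiples of $\nabla y_i$ and hence normal to $\partial\Omega_i$. For such fields, polarization of \cite[Theorem~3.1.1.1]{Grisvard} gives
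\[
\int_{\Omega_i}\dv F\dv G\di x=\int_{\Omega_i}\tr(DF\,DG)\di x+\int_{\partial\Omega_i}\mathcal K\,F\cdot G\di\mathcal H^1,
\]
where $\mathcal K\ge0$ is the curvature. The matrix $D\Xi$ is symmetric and positive definite. Therefore
\[
c_W\int_{\Omega_i}\lambda_{\min}\big(D\Xi(\nabla y_i)\big)|D^2y_i|^2\di x\le-\int_{\Omega_i}u_i\dv G\di x .
\]
The first choice of $\Xi$ yields $\|D^2y_i\|_{L^2(\Omega_i)}\le C\|u_i\|_{L^2(\Omega_i)}$. For the second choice we integrate by parts and use $|G|\le1$. The trace inequality holds uniformly on the convex domains $\Omega_i$, so that
\begin{equation}\label{layer}
\int_{\Omega_i}\frac{\tau^2|D^2y_i|^2}{(|\nabla y_i|^2+\tau^2)^{3/2}}\di x\le C\|u_i\|_{H^1(\R^2)} .
\end{equation}

The zero extensions of $y_i$ are bounded in $H^1(\R^2)$. Every weak accumulation point vanishes outside $\Omega$ and thus belongs to $V$. By lower semicontinuity it minimizes $\EE_u$, so it equals $y$. Consequently $y_i\rightharpoonup y$ in $H^2(\Omega)$, and $\nabla y_i\to\nabla y$ a.e.\ along a subsequence. Both estimates therefore pass to the limit. Summing \eqref{layer} over $\tau=2^j\epsilon\le1$, $j\ge0$, bounds the integral in \eqref{weighted} over $\{|\nabla y|\le1\}$. On the complement we use the $H^2$-bound.
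\end{proof}

\begin{theorem}\label{thm:state}
For (B), $u\in H^1(\Omega)$ and $h\le1/2$,
\[
\|\nabla(S(u)-S_h(u))\|\le Ch|\log h|^{1/2}\big(1+\|u\|_{H^1(\Omega)}\big).
\]
\end{theorem}

\begin{proof}
Let $y=S(u)$, and let $q$ be as in Lemma~\ref{lem:known}(d). For all $v\in V$,
\[
\EE_u(v)-\EE_u(y)=\frac12\|\nabla(v-y)\|^2+\int_\Omega|\nabla v|-q\cdot\nabla v\di x ,
\]
and the integral is nonnegative. Since $\EE_u(S_h(u))\le\EE_u(I_hy)$ and $\|\nabla(y-I_hy)\|\le Ch\|u\|$, it suffices to estimate this integral for $v=I_hy$.

On a triangle $T$, let $\langle\cdot\rangle$ denote the mean value. Put $\zeta:=\nabla(I_hy-y)$, $g:=|\nabla I_hy|$, $M:=h\langle|D^2y|\rangle$ and $\epsilon:=h^2$. In two dimensions, $W^{2,1}(T)$ embeds into $C(\bar T)\cap H^1(T)$. The Bramble--Hilbert lemma thus gives $\langle|\zeta|^2\rangle\le CM^2$. By \eqref{bregman}, the integrand is at most $\min\{2|\zeta|,4|\zeta|^2/g\}$, as one sees by distinguishing $|\zeta|\ge g/2$ and $|\zeta|<g/2$. Hence
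\[
\big\langle|\nabla I_hy|-q\cdot\nabla I_hy\big\rangle\le C\min\Big\{M,\frac{M^2}g\Big\}\le C\epsilon+\frac{CM^2}{g+M+\epsilon}.
\]
The Cauchy--Schwarz inequality and $\langle|\nabla y|\rangle\le g+CM$ yield
\[
M^2\le Ch^2\Big\langle\frac{|D^2y|^2}{|\nabla y|+\epsilon}\Big\rangle(g+M+\epsilon).
\]
Summing over all triangles and applying \eqref{weighted} completes the proof.
\end{proof}

\end{document}
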